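# IMPROVING ON THE UNIFORM PRIOR POSTERIOR FOR A LOCATION PARAMETER: ADMISSIBLE AND PROPER BAYES SOLUTIONS

Claude

*Autonomous unpublished manuscript*

Let $X$ have density $f(x-\theta)$ on $R^n$, with $f$ square integrable, and consider estimating the posterior density of $\theta$ under $L_2$ loss when the prior is completely unknown. Gatsonis (1984) proved, for smooth $f$ and $n\ge3$, that the posterior of the uniform prior is improved by recentering it at a Stein-type estimator. We show that for $n\ge3$ it is dominated by an *admissible* procedure which is itself the posterior of a possibly improper prior. The only further assumption is that the uniform prior posterior has finite risk under at least one prior. For spherically symmetric unimodal $f$ we also determine when the prior can be proper. A proper prior with almost everywhere positive marginal and a dominating posterior exists if and only if $n\ge5$ and $f$ has a finite first moment. For Cauchy errors, in particular, there is no such prior in any dimension.

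*AMS subject classifications.* Primary 62C10, 62C15; secondary 62F15.

*Key words and phrases.* Location parameter, uniform prior, admissibility, proper Bayes procedures, Stein phenomenon, heavy tails.

**1. Introduction.** Gatsonis (1984) proposed to judge a default posterior by its expected squared $L_2$ distance from the posterior of the true, unknown prior. In a location family the best invariant procedure is $\bar\delta(\theta\mid x)=f(x-\theta)$, the posterior of the uniform prior. Under regularity conditions he showed that $\bar\delta$ is admissible for $n\le2$, and that for $n\ge3$ it is dominated by $f(x+\gamma(x)-\theta)$, where $x+\gamma(x)$ is a shrinkage estimator. His inadmissibility theorem requires two derivatives of $f$ and moment conditions on them. The improvements are not shown to be admissible, and in the normal case they are not posteriors, since Bayes' formula would force $\gamma$ to be constant. The theorem thus rejects the uniform prior without offering another prior in its place.

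The closest later work on this loss that we know is that of Kubokawa, Marchand and Strawderman (2015) on predictive densities. They prove inadmissibility for normal scale mixtures with $n\ge3$, again by recentering. Bayesian improvements are known for other losses. For a normal mean under quadratic loss, Strawderman (1971, 1972) found the threshold $n=5$ for spherically symmetric proper Bayes minimax estimators; see also Fourdrinier, Strawderman and Wells (1998) and, for scale mixtures, Fourdrinier, Kortbi and Strawderman (2008). For Kullback–Leibler prediction see Komaki (2001), George, Liang and Xu (2006), and Li and Komaki (2026). To our knowledge, no posterior has been shown to dominate $\bar\delta$ under $L_2$ loss, even for normal $f$.

Section 2 contains the definitions and two lemmas. In Section 3 we show that, if $n\ge3$, $f\in L_2$ and $\bar\delta$ has finite risk for some prior, then $\bar\delta$ is dominated by an admissible posterior. No smoothness, symmetry or moments are assumed. In Section 4 we construct a proper prior with this property for $n\ge5$, under a condition on the tails of $f$. Section 5 gives two obstructions to propriety, one from the dimension and one from the tails. For spherically symmetric unimodal $f\in L_2$ the results match: a proper prior whose posterior is defined almost everywhere and dominates $\bar\delta$ exists exactly when

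$$n\ge5\quad\text{and}\quad\int|z|f(z)\,dz<\infty .$$

The nonexistence statements impose no symmetry or smoothness on the prior. The moment condition is perhaps unexpected, because the loss does not involve any moment of the posterior.

Several of our tools are borrowed. Section 3 follows the restricted Bayes idea of Hodges and Lehmann (1952), which Bickel (1983) treated for a normal mean by minimizing Fisher information, and it uses the admissibility argument of Blyth (1951). The comparison of Bayes risks with energy integrals goes back to Brown (1971) and Eaton (1992). Section 4 uses priors with an approximately superharmonic square root, after Stein (1981), and a large scale parameter, as in Gatsonis's proof. The use of a Poincaré inequality for a logarithm in Section 5 is modeled on Moser (1961).

**2. Definitions and preliminary results.** Throughout, $f$ is a probability density in $L_2(R^n)$ and $\|\cdot\|$ is the $L_2$ norm. The random vectors $Z$ and $W$ have densities $f$ and $k=f^2/\|f\|^2$. The letters $c,C$ denote positive constants which may change from line to line. For a function $\nu\ge0$ put

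$$m_\nu=f*\nu,\qquad Q_\nu(\theta\mid x)=f(x-\theta)\nu(\theta)/m_\nu(x).$$

A procedure is a jointly measurable $\delta$ such that $\delta(x)=\delta(\cdot\mid x)$ is a nonnegative $L_2$ function of integral at most 1. Procedures which agree a.e. are identified. We call a procedure a *posterior* if it equals $Q_\pi$ for some $\pi\geq0$ with $0<m_\pi<\infty$ a.e., so that Bayes' formula defines it for almost every observation. The prior $\pi$ is *proper* if it is integrable.

For integrable $\nu\ge0$, not necessarily normalized, the risk is

$$R(\nu,\delta)=\int\|\delta(x)-Q_\nu(x)\|^2m_\nu(x)\,dx .$$

With the convention $0/0=0$, the risk of $\bar\delta$ is

$$B(\nu)=R(\nu,\bar\delta)=\|f\|^2\int\frac{E[\nu(x-W)-m_\nu(x)]^2}{m_\nu(x)}\,dx. \tag{2.1}$$

Domination and admissibility refer to the class of all prior densities. In comparisons with $\bar\delta$, only the set $\Pi$ of integrable $\nu\ge0$ with $B(\nu)<\infty$ matters. For $\nu\in\Pi$ define the gain $G(\nu,\delta)=B(\nu)-R(\nu,\delta)$, with values in $[-\infty,\infty)$.

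LEMMA 2.1. *The set $\Pi$ is a convex cone, $G(\cdot,\delta)$ is additive and positively homogeneous on it, and for $\nu,\nu'\in\Pi$*

$$B(\nu)+B(\nu')-B(\nu+\nu')=\int\frac{m_\nu m_{\nu'}}{m_\nu+m_{\nu'}}\,\|Q_\nu(x)-Q_{\nu'}(x)\|^2dx. \tag{2.2}$$

PROOF. The density $Q_{\nu+\nu'}(x)$ is the mean of $Q_\nu(x)$ and $Q_{\nu'}(x)$ with weights $m_\nu(x)$ and $m_{\nu'}(x)$. Decomposing the sum of squares about this mean shows that $R(\nu,\delta)+R(\nu',\delta)$ equals $R(\nu+\nu',\delta)$ plus the right side of (2.2), for every $\delta$. All the assertions follow. □

LEMMA 2.2. *For $\nu\in\Pi$ and $u=\sqrt\nu$,*

$$\int\min(1,|\xi|^2)\,|\hat u(\xi)|^2d\xi\le CB(\nu). \tag{2.3}$$

*If $n\ge3$ then also, for all measurable $\varphi\ge0$,*

$$\int\frac{\nu(\theta)}{1+|\theta|^2}\,d\theta\le CB(\nu),\qquad \int\varphi\nu\le CB(\nu)\,(\|\varphi\|_\infty+\|\varphi\|_{n/2}). \tag{2.4}$$

PROOF. Since $(a-b)^2/b\ge(\sqrt a-\sqrt b)^2$, formula (2.1) gives

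$$B(\nu)/\|f\|^2\ge\int\operatorname{Var}u(x-W)\,dx=\|u\|^2-\|k*u\|^2=c\int(1-|\hat k|^2)|\hat u|^2 .$$

We have $1-|\hat k(\xi)|^2\ge c\min(1,|\xi|^2)$. Near zero this follows by writing the left side as $E[1-\cos\xi\cdot(W-W')]$, with $W'$ an independent copy, and restricting $W-W'$ to a ball. Elsewhere it follows from continuity, $|\hat k|<1$ and the Riemann–Lebesgue lemma. This proves (2.3).

Splitting $\hat u$ at $|\xi|=1$ gives $u=u_1+u_2$ with $\|u_1\|^2+\|\nabla u_2\|^2\le CB(\nu)$. Now use $\nu\le2u_1^2+2u_2^2$, Hardy's inequality $\int u_2^2/|\theta|^2\le C\|\nabla u_2\|^2$, and Sobolev's inequality $\|u_2\|_{2n/(n-2)}\le C\|\nabla u_2\|$. □

**3. Admissible improvements.** We assume here only that $\bar\delta$ has finite risk for some prior density. The proof of Lemma 5.1 shows that this holds, for example, if outside some ball $f$ has an integrable, radially nonincreasing majorant.

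THEOREM 3.1. *Let $n\ge3$ and $\Pi\ne\{0\}$. There are a possibly improper prior $\pi$ and a constant $c_0>0$ such that the posterior $Q_\pi$ is admissible and*

$$R(\nu,Q_\pi)\le R(\nu,\bar\delta)-c_0\int\frac{\nu(\theta)}{1+|\theta|^2}\,d\theta\qquad\text{for all }\nu\in\Pi. \tag{3.1}$$

PROOF. Let $J(\nu)$ be the right side of (3.1). By (2.4) we can fix $c_0$ so that $J\ge B/2$. Let $\pi_0$ be the convolution of a nonzero member of $\Pi$ with a normal density. Then $\pi_0>0$ and $m_0=m_{\pi_0}>0$. Also $\pi_0\in\Pi$ by Jensen's inequality, since $(a-b)^2/b$ is jointly convex and $B$ is translation invariant.

Let $J^*\geq0$ be the infimum of $J$ over the convex set $\Pi_0=\pi_0+\Pi$. For $\nu,\nu'\in\Pi_0$, (2.2) gives

$$\tfrac12\int\|Q_\nu(x)-Q_{\nu'}(x)\|^2m_0(x)\,dx\le J(\nu)+J(\nu')-2J^* .$$

Hence along any minimizing sequence $\pi_j\in\Pi_0$ the posteriors converge in $L_2(m_0(x)\,dx\,d\theta)$, and the limit $\delta$ is the same for all such sequences. By Fatou's lemma $\delta$ is a procedure.

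We first bound its risk. Let either $\nu\in\Pi$ and $a=0$, or $\nu\in\Pi_0$ and $a=1$. Choose positive $s_j\to0$ with $(J(\pi_j)-J^*)/s_j\to0$. The priors $(\pi_j+s_j\nu)/(1+as_j)$ lie in $\Pi_0$, and they form a minimizing sequence because $J$ is subadditive. Their posteriors $\delta_j$ therefore converge to $\delta$. By Lemma 2.1,

$$B(\pi_j+s_j\nu)=G(\pi_j,\delta_j)+s_jG(\nu,\delta_j)\le B(\pi_j)+s_j[B(\nu)-R(\nu,\delta_j)].$$

It follows that $(1+as_j)J^*\le J(\pi_j)+s_j[J(\nu)-R(\nu,\delta_j)]$. Fatou's lemma, along a subsequence converging a.e., yields

$$R(\nu,\delta)\le J(\nu)-aJ^* .$$

The case $a=0$ is (3.1) for $\delta$. The case $a=1$ shows that $R(\pi_j,\delta)\to0$. If $\delta'$ is at least as good as $\delta$, then

$$\int\|\delta'(x)-\delta(x)\|^2m_0(x)\,dx\le2R(\pi_j,\delta')+2R(\pi_j,\delta)\le4R(\pi_j,\delta)\to0 .$$

So $\delta'=\delta$, and $\delta$ is admissible.

Next we show that no mass is lost in the limit. For a ball $S$ let $\varphi_M(\theta)=P(\theta+Z\in S)1\{|\theta|>M\}$. Since $m_0\le m_{\pi_j}$ and $B(\pi_j)$ is bounded, (2.4) gives

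$$\int_Sm_0(x)\Big[1-\int_{|\theta|\le M}Q_{\pi_j}(\theta\mid x)\,d\theta\Big]dx\le\int\varphi_M\pi_j\le C(\|\varphi_M\|_\infty+\|\varphi_M\|_{n/2}).$$

The function $P(\theta+Z\in S)$ is bounded, integrable and vanishes at infinity, so the last expression tends to zero as $M\to\infty$. Letting $j\to\infty$ and then $M\to\infty$, we find $\int\delta(\theta\mid x)\,d\theta=1$ for a.e. $x$.

Finally we identify $\delta$. By the theorem of Komlós (1967), a bounded sequence in $L_1$ has a subsequence whose Cesàro means converge a.e. to an integrable function. By (2.4) this applies to $\pi_j/(1+|\theta|^2)$, and by convexity the Cesàro means are again minimizing. We may thus assume that $\pi_j\to\pi$ a.e., with $\pi_0\le\pi<\infty$, and that $Q_{\pi_j}\to\delta$ a.e. For a.e. $x$ the numbers $1/m_{\pi_j}(x)$ must then have a finite limit $l(x)$, and $\delta(\theta\mid x)=l(x)f(x-\theta)\pi(\theta)$. Integration over $\theta$ gives $l(x)m_\pi(x)=1$. Hence $\delta=Q_\pi$. □

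REMARK. The inequality $R(\nu,Q_\pi)<R(\nu,\bar\delta)$ holds for every prior density at which $\bar\delta$ has finite risk. So $\bar\delta$ is also dominated over any smaller class containing such a prior, for instance the conjugate and translation classes used by Gatsonis.

**4. Existence of proper priors.** Let

$$d_i=\sup\{|f(z+y)-f(z)|:\ i\le|z|<i+1,\ |y|\le1\}.$$

We use the tail condition

(T) $\ \sum_{i\ge i_0}i^{n+1}d_i<\infty$ for some $i_0\geq1$.

It holds for every $f$ which is $O(|z|^{-n-2-a})$ for some $a>0$. It also holds if $f(z)=f_0(|z|)$ with $f_0$ nonincreasing and $E|Z|<\infty$, as one sees from $d_i\le f_0(i-1)-f_0(i+2)$ and summation by parts. It does not require continuity.

THEOREM 4.1. *Let $n\ge5$ and let $f$ satisfy* (T). *Then there is a proper prior $\pi$ whose posterior is admissible and satisfies* (3.1) *for some $c_0>0$.*

PROOF. By (T) and integrability, $f$ vanishes at infinity. Summing increments along a ray gives, for $|z|\ge i_0$,

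$$f(z)\le\omega(|z|),\qquad\text{where }\ \omega(s)=e^{-s}+\sum_{i\ge\lfloor s\rfloor}d_i\ \text{ and }\ \int_{i_0}^\infty s^n\omega(s)\,ds<\infty .$$

So $E|Z|<\infty$. A translation of $X$ preserves (T) and the risks, and we assume $EZ=0$. Since $\omega(s)=O(s^{-n-1})$, we have $|w|^2k(w)\le C\omega(|w|)$ for large $|w|$. Put $\mu=EW$ and $\Sigma=EWW^T$. The matrix $\Sigma$ is positive definite.

The prior will be the product of a main factor and a small correction. To define the main factor let

$$b(u)=\int_{i_0}^\infty\frac{2\sqrt{us}}{u+s}\,s^n\omega(s)\,ds,\qquad p(u)=u^{-n}b(u).$$

The kernel equals $\operatorname{sech}(\frac12\log(u/s))$. Hence $\int_0^\infty b(u)\,du/u<\infty$ and, with $D=u\,d/du$,

$$|Db|\le b/2,\qquad |D^2b|\le b/4,\qquad |D^3b|\le Cb .$$

For each fixed $c>0$ and all large $u$,

$$\omega(cu)\le Cp(u)/u,\qquad \int_{cu}^\infty s^{n-1}\omega(s)\,ds\le Cb(u)/u. \tag{4.1}$$

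The first bound comes from restricting the integral for $b$ to $[cu/2,cu]$, and the second follows by integrating the first.

Let $L$ be large. For the rest of this section, constants do not depend on $L$, and $O$ and $o$ refer to $L\to\infty$, uniformly in the space variable. Put

$$r=r(x)=(L^2+|x|^2)^{1/2},\qquad \varepsilon=\int_L^\infty b(u)\frac{du}u,\qquad \kappa(u)=\frac{b(\sqrt{L^2+u^2})}{\sqrt{L^2+u^2}} .$$

Then $\varepsilon\to0$, and $b(u)\le C\varepsilon$ for $u\ge L$. The function $\kappa$ decreases in $|u|$ and satisfies $\kappa(u/2)\le C\kappa(u)$, $|\kappa'|\le C\kappa/L$ and $\int\kappa\le C\varepsilon$. Let $K''=\kappa$ with $K(0)=K'(0)=0$, so that $|K'|\le C\varepsilon$. Fix a smooth $\phi$ with values in $[0,1]$, equal to 1 on $[1/2,2]$ and supported in $[1/3,3]$. Our prior is

$$\pi(x)=p(\tilde r)\,e^{\ell(x)},\qquad \tilde r=(L^2+x^T\Sigma^{-1}x)^{1/2}, \tag{4.2}$$

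$$\ell(x)=-\varepsilon^{-1/2}\sum_{i\ge L}\frac{d_i}{p(i)}\,\phi(|x|/i)\,K(|x|-i).$$

The correction $\ell$ adds concavity at the radii where the tail of $f$ changes abruptly. Errors will be measured against

$$H=r^{-2}+h,\qquad h(x)=\varepsilon^{-1/2}\sum_{i\ge L}\frac{d_i}{p(i)}\,\phi(|x|/i)\,\kappa(|x|-i).$$

An index contributes at $x$ only if $r/4\le i\le3|x|$. By (4.1), the sum of $d_i/p(i)$ over these indices is $O(1/r)$. Differentiating, we obtain

$$\ell=O(\sqrt\varepsilon),\qquad \nabla\ell=O(\sqrt\varepsilon/r),\qquad \nabla^2\ell=-h\,xx^T/|x|^2+O(\sqrt\varepsilon/r^2).$$

The third derivatives of $\ell$ are $O(H/L)$, since $\kappa(|x|-i)\le C\varepsilon/i$ wherever $\phi'(|x|/i)\ne0$. Thus $\pi$ lies between two constant multiples of $p(r)$. Writing $\gamma=\nabla\log\pi$, with primes for derivatives, we have

$$\gamma=O(1/r),\qquad \gamma'=O(H),\qquad \gamma''=O(H/L),\qquad H=O(1/(Lr)). \tag{4.3}$$

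In particular $\pi$ is positive and proper.

Consider $\mathcal A=2\operatorname{tr}(\Sigma\gamma')+\gamma^T\Sigma\gamma$. Let $\beta=-D\log p$, evaluated at $\tilde r$, so that $|\beta-n|\le1/2$ and $|D\beta|\le1/2$. For the factor $p(\tilde r)$ alone, $\tilde r^2\mathcal A$ equals

$$-2n\beta+y(\beta^2+4\beta-2D\beta),\qquad y=1-L^2/\tilde r^2\in[0,1]. \tag{4.4}$$

This is less than $-1$ at $y=0$. At $y=1$ it is at most $\beta(\beta+4-2n)+1\le-5/4$, because $n\ge5$. Including $\ell$, we get for large $L$

$$\mathcal A\le-cH. \tag{4.5}$$

Write $m=m_\pi$ and $N(x)=\|Q_\pi(x)\|^2/\|f\|^2$. Lemma 4.3 below shows that $N$ is bounded. Expanding the squares in the risks therefore gives, for $\nu\in\Pi$,

$$R(\nu,Q_\pi)-B(\nu)=\|f\|^2\int\Delta\,\nu,\qquad \Delta(\theta)=EN(\theta+Z)-2E\frac{\pi(\theta)}{m(\theta+W)}+1 .$$

The same lemma shows that $\Delta\le\mathcal A+o(H)$. Together with (4.5) and $H\ge r^{-2}$, this proves (3.1) for any sufficiently large $L$. The posterior is admissible because it is the only procedure with zero risk at $\pi$.

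It remains to prove Lemma 4.3, which we do with the help of two others. Put $M=\sqrt L$ and $\bar H(x,z)=\int_0^1H(x+\tau z)\,d\tau$.

LEMMA 4.1. *For fixed $c>0$,*

$$\int_{|z|\ge cr}d_{\lfloor|z|\rfloor}\,\frac{\pi(x-z)}{\pi(x)}\,dz=o(H(x)), \tag{4.6}$$

$$\int_{|z|\ge cr}\omega(|z|)\Big[1+\frac{r(x)}{r(x+z)}+\frac{\pi(x+z)}{\pi(x)}\Big]dz=o(1/r). \tag{4.7}$$

*Moreover $H(x+y)\le CH(x)$ for $|y|\le L/2$, and*

$$\int_{M<|z|\le r/2}|z|\,\bar H(x,z)\,\omega(|z|)\,dz=o(H(x)). \tag{4.8}$$

PROOF. On the shell $\{t:j\le|x-t|<j+1\}$ we have $r(t)\ge\frac12(L^2+(|x|-j)^2)^{1/2}$. The part of the shell where $r(t)\le u$ has volume at most $Cu^{n-1}$. Summing over dyadic values of $u$ gives

$$\int_{j\le|x-t|<j+1}p(r(t))\,dt\le C\kappa(|x|-j). \tag{4.9}$$

In particular $\int\pi\le C\varepsilon$. This and (4.1) bound the first and third terms of (4.7) by $C\varepsilon/r$. The second is bounded by a multiple of their sum, because $up(u)$ decreases.

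We claim that

$$\frac1{p(r)}\sum_{i\ge cr}d_i\,\kappa(|x|-i)\le C\sqrt\varepsilon\,H(x). \tag{4.10}$$

The terms with $i\ge L$ and $1/2\le|x|/i\le2$ contribute at most $C\sqrt\varepsilon\,h(x)$. For any other term, either $L>cr$ or $||x|-i|\ge cr/2$, and so $\kappa(|x|-i)\le C\varepsilon/r$. By (4.1) these terms contribute at most $C\varepsilon/r^2$. This proves (4.10), and (4.6) follows from (4.9) and (4.10).

For $|y|\le r/2$ the definition of $H$ gives

$$H(x+y)\le4r^{-2}+\frac{C}{\sqrt\varepsilon\,p(r)}\sum_{i\ge r/8}d_i\,\kappa(|x+y|-i). \tag{4.11}$$

If $|y|\le L/2$, then $\kappa(|x+y|-i)\le C\kappa(|x|-i)$, and (4.10) yields $H(x+y)\le CH(x)$. Also, by (4.9),

$$\int\kappa(|x+y|-i)\,p(r(y))\,dy\le C\sum_j\kappa(j-i)\kappa(|x|-j)\le C\varepsilon\,\kappa(|x|-i).$$

The last step holds because one of $|j-i|$ and $||x|-j|$ is at least half of $||x|-i|$. With (4.10) and (4.11) this gives

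$$\int_{|y|\le r/2}H(x+y)\,p(r(y))\,dy\le C\varepsilon H(x). \tag{4.12}$$

Passing to polar coordinates, we bound the integral in (4.8) by

$$\int_{|y|\le r/2}H(x+y)\,|y|^{1-n}\int_{\max(|y|,M)}^\infty s^{n-1}\omega(s)\,ds\,dy .$$

The region $|y|\le L/2$ contributes at most $CH(x)\int_M^\infty s^n\omega(s)\,ds=o(H(x))$. The rest is $O(\varepsilon H(x))$ by (4.1) and (4.12). □

We shall use the following consequence. If $|F(x+y)-F(x)|\le\alpha H(x)$ for all $x$ and all $|y|\le1$, then moving in unit steps along a segment gives

$$|F(x+z)-F(x)|\le C\alpha(1+|z|)\bar H(x,z). \tag{4.13}$$

LEMMA 4.2. *The function $\zeta=\pi/m-1$ satisfies $\zeta=o(1/r)$, and $\zeta(x+y)-\zeta(x)=o(H(x))$ uniformly in $|y|\le1$.*

PROOF. It is enough to prove both statements for $\eta(x)=m(x)/\pi(x)-1=E[\pi(x-Z)/\pi(x)-1]$. By (4.3) the integrand is $-\gamma\cdot Z+o(|Z|/r)$ on $|Z|\le M$, and it is $O(|Z|/r)$ on $M<|Z|\le r/2$. Since $EZ=0$, these ranges contribute $o(1/r)$. So does the range $|Z|>r/2$, by (4.7).

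Now fix $x$. Let $\chi$ take values in $[0,1]$, equal 1 on $|z|\le r/4$, vanish on $|z|\ge r/3$, and have Lipschitz constant $C/r$. Write $m=m_1+m_2$, where $m_1=(\chi f)*\pi$. For $|t-x|\le1$,

$$\nabla\frac{m_1}{\pi}(t)=E\Big[\chi(Z)\frac{\pi(t-Z)}{\pi(t)}\{\gamma(t-Z)-\gamma(t)\}\Big].$$

On $|Z|\le M$ the integrand is $-\gamma'(t)Z+o(|Z|H)$, which contributes $o(H)$. The remaining range contributes $o(H)$ by (4.8).

For $|y|\le1$, the increment of $(1-\chi)f$ from $z$ to $z+y$ is at most $[d_{\lfloor|z|\rfloor}+C\omega(|z|)/r]\,1\{|z|\ge r/5\}$ in absolute value. So $m_2(x+y)-m_2(x)=o(\pi H)$ by (4.6) and (4.7). Finally, $m_2/\pi=o(1/r)$ by (4.7), and $\pi(x+y)/\pi(x)=1+O(1/r)$. Hence the increment of $m_2/\pi$ is $o(H)$ as well. □

LEMMA 4.3. *We have $N=1+O(1/r)$ and $\Delta\le\mathcal A+o(H)$.*

PROOF. For $j=2$ and $j=-1$,

$$E\Big[\Big(\frac{\pi(x\pm W)}{\pi(x)}\Big)^j;\,|W|\le\frac r2\Big]=1\pm j\mu\cdot\gamma+\frac j2\operatorname{tr}(\Sigma\gamma')+\frac{j^2}2\gamma^T\Sigma\gamma+o(H). \tag{4.14}$$

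Indeed, on $|W|\le M$ the second order Taylor expansion has remainder $o(|W|^2H)$, by (4.3). On $M<|W|\le r/2$ the first order expansion has remainder $O(|W|^2\bar H(x,\pm W))$, whose expectation is $o(H)$ by (4.8). Replacing the truncated moments of $W$ by the full ones costs $o(H)$, since $E|W|^2<\infty$.

We have $N=(1+\zeta)^2E\pi(x-W)^2/\pi(x)^2$. By (4.1), the range $|W|>r/2$ contributes at most $Cr^{-2}\int\pi^2=o(r^{-2})$. Thus (4.14) and Lemma 4.2 give

$$N=1+2\zeta-2\mu\cdot\gamma+\operatorname{tr}(\Sigma\gamma')+2\gamma^T\Sigma\gamma+o(H). \tag{4.15}$$

So $N-1=O(1/r)$, and the increments of $N$ over distances at most 1 are $O(H)$.

For $|z|\le M$, (4.15) also gives

$$N(\theta+z)-N(\theta)=-2\mu^T\gamma'(\theta)z+o((1+|z|)H(\theta)).$$

On this range we use $EZ=0$. On $M<|z|\le r/2$ we use (4.13) and (4.8), and on $|z|>r/2$ we use (4.7). The result is

$$EN(\theta+Z)=N(\theta)+o(H(\theta)). \tag{4.16}$$

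Finally, $\pi(\theta)/m(\theta+W)=(1+\zeta(\theta+W))\,\pi(\theta)/\pi(\theta+W)$. This is nonnegative, so for a lower bound we may discard $|W|>r/2$. On the remaining range, replacing $\zeta(\theta+W)$ by $\zeta(\theta)$ costs $o(H)$, by Lemma 4.2, (4.13) and (4.8). Then (4.14) with $j=-1$ gives

$$E\frac{\pi(\theta)}{m(\theta+W)}\ge1+\zeta-\mu\cdot\gamma-\tfrac12\operatorname{tr}(\Sigma\gamma')+\tfrac12\gamma^T\Sigma\gamma+o(H).$$

Insert this, (4.15) and (4.16) in the definition of $\Delta$. The terms in $\zeta$ and $\mu$ cancel, leaving $\mathcal A+o(H)$. This proves the lemma and Theorem 4.1. □

EXAMPLE. *Student priors.* Let $n<\beta<2n-4$ and suppose that $f(z)=O(|z|^{-\beta-2})$. The proof then works with $\omega(s)=Cs^{-\beta-1}$, $b(u)=u^{n-\beta}$ and $\ell=h=0$. Indeed (4.1) holds, the left side of (4.10) is $O(\varepsilon/r^2)$, and (4.4) is at most $\beta(\beta+4-2n)<0$. In particular, if $X\sim N(\theta,A)$, the posterior of the multivariate $t$ prior

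$$\pi(\theta)\propto(L^2+\theta^TA^{-1}\theta)^{-\beta/2}$$

is admissible and dominates $\bar\delta$ for all sufficiently large $L$. We have not computed how large $L$ must be.

**5. Nonexistence of proper priors.** In this section we assume that $f(z)\le\omega(|z|)$ for $|z|\ge s_0$, where $\omega$ is finite and nonincreasing with $\int_{s_0}^\infty s^{n-1}\omega(s)\,ds<\infty$. Let $\bar f$ equal $f$ on $|z|<s_0$ and $\omega(|z|)$ elsewhere, and put

$$q(s)=\int\min(1,|z|/s)\,\bar f(z)\,dz .$$

Then $q$ decreases to zero and $sq(s)$ is nondecreasing. In particular $q(s)\ge c/s$ for $s\ge1$. For a posterior $Q_\pi$ write $m=m_\pi$ and

$$\rho(x,t)=\frac{\pi(t)}{m(x)}-1,\qquad e(x)=E\rho(x,x-W)^2=\frac{\|Q_\pi(x)-\bar\delta(x)\|^2}{\|f\|^2}.$$

Both obstructions start from the fact that a posterior as good as $\bar\delta$ must be close to it on average.

LEMMA 5.1. *Suppose that $R(\nu,Q_\pi)\le B(\nu)$ for all $\nu\in\Pi$. Then for all large $s$*

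$$\int_{|x|\le s}e(x)\,dx\le Cs^nq(s)^2. \tag{5.1}$$

*Also, for every bounded $\varphi\ge0$ with compact support,*

$$\int e\,m_\varphi\le2\int E\big[\rho(x,x-W)\{\varphi(x-W)-m_\varphi(x)\}\big]dx. \tag{5.2}$$

PROOF. Take $s\geq2s_0$ so large that $q=q(s)\le1/2$. Let $\nu_0$ be the probability density proportional to $e^{-|x|/s}$, and put

$$\nu=\sum_{i\ge0}q(1-q)^i\,f^{*i}*\nu_0 .$$

This is a probability density whose logarithm has Lipschitz constant $1/s$. Since $f*\nu_0\ge\nu_0\,Ee^{-|Z|/s}\ge(1-q)\nu_0$, we have $m_\nu\ge\nu_0(1-q)/(2-q)\ge\nu_0/3$. The identity $\nu-m_\nu=q(\nu_0-m_\nu)$ then gives $|\nu-m_\nu|\le2qm_\nu$.

We estimate (2.1). For $|w|\le s$,

$$|\nu(x-w)-m_\nu(x)|\le C(|w|/s+q)\,m_\nu(x).$$

Since $\omega(u)\le C/u$, we have $E[|W|^2;|W|\le s]\le Csq$. This range therefore contributes at most $Cq^2$.

For $|w|>s$ we use $(a-b)^2/b\le b+a^2/b$. The term $b$ contributes $CP(|W|>s)\le C\omega(s)q\le Cq^2$. For the other term,

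$$\int_{|w|>s}\frac{f(w)^2\nu(x-w)^2}{m_\nu(x)}\,dw\le\sup_{|w|>s}\omega(|w|)\nu(x-w)\le Cs^{-n}\int_{|y|>s/2}\omega(|y|)\nu(x-y)\,dy .$$

The last step comes from averaging over the ball of radius $s/4$ centered at $w-sw/(4|w|)$. The integral of this bound over $x$ is at most $Cs^{-n}q\le Cq^2$. Hence $B(\nu)\le Cq^2$.

By the triangle inequality and the hypothesis, $\|f\|^2\int e\,m_\nu\le4B(\nu)$. Since $m_\nu\ge cs^{-n}$ on $|x|\le s$, (5.1) follows.

For $\varphi\in\Pi$, (5.2) is the inequality $R(\varphi,Q_\pi)\le B(\varphi)$ with the square expanded about $\bar\delta$, and its integrals converge absolutely. Now let $\varphi$ be bounded with compact support, and let $\tau>0$. Then $\varphi+\tau\nu$ lies between two positive multiples of $\nu$, so it belongs to $\Pi$ by (2.1). Both sides of (5.2) are linear in the prior, and we may let $\tau\to0$. □

*(I) Dimensions at most four.*

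THEOREM 5.1. *Let $n\le4$, $f(-z)=f(z)$, and $\int_{s_0}^\infty s^n\omega(s)\,ds<\infty$. Then no posterior of a proper prior is at least as good as $\bar\delta$.*

PROOF. Suppose that $Q_\pi$ is such a posterior. Since $\omega(s)=O(s^{-n-1})$, we have $E|W|^{n+2}<\infty$. A linear change of variables multiplies all risks by a constant and preserves the hypotheses, so we assume $EWW^T=I$. Also $EW=0$ and $q(s)\le C/s$. Thus (5.1) reads

$$\int_{|x|\le s}e(x)\,dx\le Cs^{n-2}. \tag{5.3}$$

If $n=1$ this gives $e=0$ a.e. Then $B(\pi)=0$, and (2.3) forces $\pi=0$, which is impossible. So let $2\le n\le4$. In this case $E|W|^4<\infty$.

Define $g(x)=-E[W\rho(x,x-W)]$. By Bessel's inequality $|g|^2\le e$. The field $g$ will serve as a substitute for $\nabla\log\pi$, which need not exist.

Let $\psi$ be a smooth radial probability density supported in $1<|x|<2$. Let $\Psi(u)=\int_{|x|\le u}\psi$, and let $\sigma$ be the area of the unit sphere. For $s=2^j$ put

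$$\psi_j(x)=s^{-n}\psi(x/s),\qquad \chi_j(x)=\Psi(|x|/s)-\Psi(|x|/2s),\qquad \Phi_j(x)=\frac{\chi_j(x)\,x}{\sigma|x|^n}.$$

Then $\chi_j\ge0$ is supported in $s\le|x|\le4s$, $\int\chi_j|x|^{-n}dx=\sigma\log2$, and $\nabla\cdot\Phi_j=\psi_j-\psi_{j+1}$.

Let $c_j$ be a median of $\log m$ on the ball $S_j=\{|x|\le4s\}$, and let $\lambda=s^{1/3}$. Let $U_j$ and $V_j$ be $\log m$ and $\log\pi$, each truncated to $[c_j-\lambda,c_j+\lambda]$. Put $I_j=\int\psi_jU_j$.

Lemmas 5.2 and 5.3 below together show that $I_j\ge-nj\log2-C$ for large $j$, that is, $\exp I_j\ge cs^{-n}$. But $m$ is integrable, so $\exp c_j\le Cs^{-n}$ and $\int\psi_jm=o(s^{-n})$. Jensen's inequality now gives

$$\exp I_j\le\int\psi_jm+\exp(c_j-\lambda)=o(s^{-n}),$$

a contradiction. It remains to prove the two lemmas. In both, $j\ge j_0$ for a fixed large $j_0$.

LEMMA 5.2. *For all $J\ge j_0$, $\ \sum_{j=j_0}^J\int\Phi_j\cdot g\ge-nJ\log2-C$.*

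PROOF. We apply (5.2) to $\varphi_j=|x|^{2-n}\chi_j$. Let $q_2(s)=E\min(1,|Z|^2/s^2)$, which is at least $cs^{-2}$. By the symmetry of $f$, $|m_{\varphi_j}-\varphi_j|\le Cs^{2-n}q_2(s)$. By (5.3), the left side of (5.2) is therefore at least $\int|g|^2\varphi_j-Cq_2(s)$.

The right side is at most $2\int g\cdot\nabla\varphi_j+2\int\sqrt e\,\tau_j$, where

$$\tau_j(x)^2=E[\varphi_j(x-W)-m_{\varphi_j}(x)+W\cdot\nabla\varphi_j(x)]^2 .$$

Taylor's formula gives $\tau_j\le Cs^{2-n}q_2(s)$ everywhere. For $|x|>8s$ we also have $\tau_j(x)\le Cs^2\omega(|x|/2)$. From (5.3), $\int_{|x|\le u}\sqrt e\le Cu^{n-1}$ for large $u$. Hence

$$\int\sqrt e\,\tau_j\le C2^jq_2(2^j)+C4^j\sum_{i\ge j}2^{i(n-1)}\omega(2^i).$$

These errors are summable in $j$, because $\sum_j2^jq_2(2^j)\le CE|Z|$ and $\sum_i2^{i(n+1)}\omega(2^i)<\infty$. With $\chi=\sum_{j=j_0}^J\chi_j$ we obtain

$$\int|g|^2|x|^{2-n}\chi\le2\int g\cdot\nabla(|x|^{2-n}\chi)+C .$$

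The gradient of $\chi$ is supported in two dyadic annuli, so (5.3) bounds $\int|g||x|^{2-n}|\nabla\chi|$ uniformly in $J$. Putting $a=-x\cdot g$, we get

$$\int[a^2-2(n-2)a]\,\chi\,|x|^{-n}dx\le C .$$

The assumption $n\le4$ enters here:

$$a^2-2(n-2)a=(a-n)^2+4(a-n)+n(4-n)\ge4(a-n).$$

Thus $\int a\chi|x|^{-n}\le n\sigma J\log2+C$, which is the assertion. □

LEMMA 5.3. *With $s=2^j$, $\ \int\Phi_j\cdot g=I_{j+1}-I_j+O(s^{-1/6})$.*

PROOF. Let $\Lambda(x,t)=V_j(t)-U_j(x)$. We always have $|\Lambda|\le2\lambda$. If $|\rho|\le1/2$ then $|\Lambda|\le2|\rho|$. If in addition $|U_j(x)-c_j|\le\lambda-1$, then $\Lambda=\log(1+\rho)$. Consequently $|\Lambda|^{3/2}\le C|\rho|^{3/2}+C\lambda^{3/2}\rho^2$ and

$$|\Lambda-\rho|\le C\lambda|\rho|^{3/2}+3|\rho|\,1\{|U_j(x)-c_j|>\lambda-1\}. \tag{5.4}$$

The first of these bounds and (5.3) give

$$\int_{|x|\le21s}E|\Lambda(x,x-W)|^{3/2}dx\le Cs^{n-3/2}. \tag{5.5}$$

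We deduce that $\log m$ is concentrated near its median. Choose a nonzero, bounded, compactly supported function $k_0$ with $0\le k_0\le k$. The continuous function $\int k_0(w)k_0(w+y)\,dw$ is bounded away from zero on some ball $|y|\le2y_0$. Start from

$$|U_j(x+y)-U_j(x)|\le|\Lambda(x+y,x-w)|+|\Lambda(x,x-w)|,$$

raise it to the power $3/2$, and integrate against $k_0(w)k_0(w+y)$. By (5.5),

$$\int_{|y|\le2y_0}\int_{|x|\le20s}|U_j(x+y)-U_j(x)|^{3/2}dx\,dy\le Cs^{n-3/2}.$$

Write a fixed $y$ with $|y|\le y_0$ as $y'+(y-y')$ and average over $|y'|\le y_0$. This bounds the inner integral, taken over $|x|\le19s$, by $Cs^{n-3/2}$ for each such $y$. A displacement of length at most $8s$ is a sum of $O(s)$ such steps. So Minkowski's inequality gives

$$\int_{S_j}\int_{S_j}|U_j(x)-U_j(x')|^{3/2}dx\,dx'\le Cs^{2n}.$$

Since $c_j$ is a median of $U_j$ on $S_j$, it follows that

$$\operatorname{vol}\{x\in S_j:|\log m(x)-c_j|\ge u\}\le Cs^nu^{-3/2},\qquad0<u\le\lambda. \tag{5.6}$$

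Applied at index $j+1$ with a large constant $u$, (5.6) shows that $|c_{j+1}-c_j|\le C$. So $U_{j+1}$ and $U_j$ differ by at most $C\lambda$, and they differ only where $|\log m-c_j|\ge\lambda/2$. A second use of (5.6) gives

$$\int\psi_{j+1}|U_{j+1}-U_j|\le C\lambda^{-1/2}=Cs^{-1/6}. \tag{5.7}$$

Now replace $\rho$ by $\Lambda$ in the definition of $g$. By (5.3), (5.4), (5.6), Hölder's inequality and $E|W|^4<\infty$, this changes $\int\Phi_j\cdot g$ by at most

$$Cs^{1-n}\big(\lambda s^{n-3/2}+\lambda^{-3/4}s^{n-1}\big)\le Cs^{-1/6}.$$

Since $EW=0$, the resulting integral is

$$-\int(V_j(t)-c_j)\,E[W\cdot\Phi_j(t+W)]\,dt=\int V_j\,(\psi_{j+1}-\psi_j)+O(\lambda/s).$$

Here we used Taylor's formula, $EWW^T=I$, and the fact that the second derivatives of $\Phi_j$ have $L_1$ norm $O(1/s)$.

Finally let $i=j$ or $j+1$. Then $\int\psi_iV_j$ differs from $\int\psi_i(x)EV_j(x-W)\,dx$ by $O(\lambda/s)$, since $\|\nabla\psi_i\|_1\le C/s$. The latter integral differs from $\int\psi_iU_j$ by $O(1/s)$, by (5.5). Together with (5.7) this proves the lemma, and with it Theorem 5.1. □

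*(II) Errors without a mean.* Call $f$ spherically symmetric and unimodal if $f(z)=\omega(|z|)$ with $\omega$ nonincreasing on $(0,\infty)$. We then take $\bar f=f$.

THEOREM 5.2. *Let $f$ be spherically symmetric and unimodal, with $E|Z|=\infty$. Then, for every $n$, no posterior of a proper prior is at least as good as $\bar\delta$.*

PROOF. Suppose that $Q_\pi$ is such a posterior, with $\int\pi=1$. We show that it can put only a little mass near the origin when $x$ is remote, and that this forces $m$ to have heavy tails.

Let $u(t)=(1-\pi(t)/m(t))^+$. When $\pi(y)>0$,

$$\frac{\pi(t)}{m(t)}=\frac{(1+\rho(x,t))(1+\rho(t,y))}{1+\rho(x,y)} .$$

Each of the three factors is at least 1 minus the corresponding $|\rho|$. Hence

$$u(t)\le|\rho(x,t)|+|\rho(t,y)|+|\rho(x,y)|,$$

and this is trivially true when $\pi(y)=0$. Average it over $x$ and $y$ in the unit ball about $t$. Since $E|Z|=\infty$, the function $\omega$ is positive, so $k$ is bounded away from zero on the ball of radius 2. By (5.1), for large $s$,

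$$\int_{|t|\le2s}u(t)\,dt\le C\int_{|x|\le3s}\sqrt{e(x)}\,dx\le Cs^nq(s). \tag{5.8}$$

Let $A=\{s\le|x|\le2s\}$. The symmetry of $f$ and the inequality between arithmetic and geometric means give

$$\begin{aligned}\int_A\int_AQ_\pi(t\mid x)\,dt\,dx&\ge\int_A\int_Af(x-t)\Big(\frac{\pi(t)\pi(x)}{m(t)m(x)}\Big)^{1/2}dt\,dx\\&\ge\int_A\int_Af(x-t)[1-u(t)-u(x)]\,dt\,dx\\&\ge\operatorname{vol}A-Cs^nq(s).\end{aligned}$$

The last step uses (5.8) and $\operatorname{vol}(A\setminus(A+z))\le Cs^n\min(1,|z|/s)$.

For large $s$ the ball $|t|<s$ has prior mass at least $1/2$. For $x\in A$ its posterior mass is then at least $\omega(3s)/(2m(x))$. This ball is disjoint from $A$, so

$$\omega(3s)\int_A\frac{dx}{m(x)}\le Cs^nq(s).$$

By the Cauchy–Schwarz inequality and $q(6s)\ge q(s)/6$,

$$\int_Am\ge c\,\frac{s^n\omega(3s)}{q(s)}\ge c\int_{3s\le|z|\le6s}\frac{f(z)}{q(|z|)}\,dz .$$

Sum this over large dyadic $s$. Since $m$ is integrable, there is an $M$ with $\int_{|z|>M}f(z)/q(|z|)\,dz\le1/2$.

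The monotonicity of $q(s)$ and of $sq(s)$ shows that $\min(1,|z|/s)\le q(s)/q(|z|)$. Splitting the integral which defines $q$ at $|z|=M$, we get

$$q(s)\le M/s+q(s)/2 .$$

Thus $E\min(s,|Z|)=sq(s)\le2M$ for all $s$, and so $E|Z|<\infty$. This is a contradiction. □

COROLLARY 5.1. *Let $f\in L_2(R^n)$ be spherically symmetric and unimodal. Then $\bar\delta$ is dominated by the posterior of a proper prior if and only if $n\ge5$ and $\int|z|f(z)\,dz<\infty$. In all other cases with $n\ge3$, it is dominated by an admissible posterior whose prior is necessarily improper.*

PROOF. If the first moment is finite, then (T) holds, and Theorems 4.1 and 5.1 apply. If it is infinite, Theorem 5.2 applies. The last statement follows from Theorem 3.1, since the prior $\nu$ constructed in the proof of Lemma 5.1 belongs to $\Pi$. □

REMARKS. (i) By a linear change of variables, the corollary also holds for elliptically symmetric unimodal densities. For multivariate $t$ errors with $\alpha$ degrees of freedom, the criterion is $n\ge5$ and $\alpha>1$.

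(ii) Theorems 3.1 and 4.1 allow asymmetric $f$, but the proofs of both nonexistence theorems use symmetry. We do not have a necessary and sufficient condition for asymmetric $f$.
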